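# On the Lift-and-Project Relaxations of the p-Median Problem: Forks and Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Sherali–Adams and Lasserre hierarchies applied to the standard linear relaxation of the $p$-median problem. For a directed graph with no odd cycle, in the sense of Baïou and Barahona, either hierarchy needs between $\nu/6-1$ and $4\nu$ rounds to reach the integer hull for all $p$. Here $\nu$ is the largest number of forks with disjoint sets of tails. The lower bound holds for every directed graph. When the costs come from distances on a tree, the worst integrality gap after $r$ Lasserre rounds tends to 2 if $r=o(\sqrt p)$, and to 1 if $r/\sqrt p\to\infty$. After $o(p)$ Sherali–Adams rounds it still tends to 2.

## 1. Introduction

Let $G=(V,A)$ be a simple directed graph. A solution of the $p$-median problem opens $p$ nodes as *centers* and sends every other node to a center along an arc. Its standard relaxation is

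$$\sum_{v\in V}y(v)=p,\tag{1}$$
$$y(u)+\sum_{v:(u,v)\in A}x(u,v)=1\qquad\forall u\in V,\tag{2}$$
$$0\le x(u,v)\le y(v)\qquad\forall (u,v)\in A,\tag{3}$$
$$0\le y(v)\le1\qquad\forall v\in V.\tag{4}$$

We write $P_p(G)$ for the solution set of (1)–(4), $P(G)$ for that of (2)–(4), and $z=(x,y)$.

Baïou and Barahona [1] determined the oriented graphs for which $P_p(G)$ is integral for all $p$. The obstructions are three small subgraphs $H_1,H_2,H_3$ and certain odd cycles. They treated general directed graphs in [2], and added directed odd cycle inequalities in [4]. With Correa [5], they determined when (1) creates no fractional extreme point in a prize-collecting facility location polytope. We ask how much further one can go with the hierarchies of Sherali and Adams and of Lasserre. The answer is governed by $H_1$ and $H_2$.

We use the following form of these hierarchies; see [16]. Let $P\subseteq[0,1]^N$ be a polytope. An affine function is *valid* if it is nonnegative on $P$. Polynomials are taken modulo $z_i^2=z_i$. A *literal* is $z_i$ or $1-z_i$. A *functional* is a linear map $\Lambda$ from polynomials to $\mathbb R$ with $\Lambda(1)=1$.

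- $\mathrm{SA}_r(P)$ consists of the points $\Lambda(z)$, where $\Lambda(gJ)\ge0$ for every valid $g$ and every product $J$ of at most $r$ literals.
- $\mathrm{Las}_r(P)$ consists of the points $\Lambda(z)$, where $\Lambda(f^2)\ge0$ for $\deg f\le r+1$, and $\Lambda(gf^2)\ge0$ for every valid $g$ and $\deg f\le r$.

Both sets contain the integer hull of $P$, and $\mathrm{Las}_r(P)\subseteq \mathrm{SA}_r(P)\subseteq P$. The *rank* of $P$ in a hierarchy is the least $r$ that gives the integer hull. Throughout, only the constraints are lifted; no bound on the objective is added to them.

Two distinct arcs *conflict* if they have the same tail, or if the head of one is the tail of the other. A *fork* consists of an arc, its *stem*, and three arcs, its *prongs*, that conflict with the stem but not with each other. In an oriented graph, the forks are the copies of the five-node graphs
$$H_1=\{(u_1,t),(u_2,t),(t,w),(w,w')\},\qquad H_2=\{(u_1,t),(u_2,t),(u_3,t),(t,w)\}.$$
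The *tails* of a fork are the tails of its four arcs. Let $\nu(G)$ be the largest number of forks with pairwise disjoint sets of tails.

Let $Q(G)$ be the integer hull of $P(G)$, and let $Q_p(G)$ be the set of points of $Q(G)$ that satisfy (1). Thus $Q_p(G)$ is $P_p(G)$ strengthened by every valid inequality for uncapacitated facility location. As in [1], a cycle, not necessarily directed, is *odd* if an odd number of its nodes are heads of its arcs. If $G$ has no odd cycle then $P(G)$ is integral [3], so $Q_p(G)=P_p(G)$.

**Theorem 1.** *Let $G$ be a directed graph. In either hierarchy,*
$$\frac{\nu(G)}6-1\ \le\ \max_p\ \operatorname{rank}Q_p(G)\ \le\ 4\nu(G).$$
*The lower bound also holds for $P_p(G)$. So does the upper bound if $G$ has no odd cycle.*

Forks also obstruct approximation. In a *metric instance*, $G$ is the complete directed graph on a finite metric space $(V,d)$, each node $u$ has a demand $w(u)\ge0$, and the objective is $c(z)=\sum w(u)d(u,v)x(u,v)$. For nonempty $S\subseteq V$ put $\operatorname{cost}(S)=\sum_u w(u)d(u,S)$, and let $\mathrm{opt}_k=\min_{|S|\le k}\operatorname{cost}(S)$. In a *tree instance*, $V$ is the node set of a tree with positive edge lengths, and $d$ is the path distance. Tree instances can be solved in polynomial time [10].

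Let $\gamma_{\mathrm{Las}}(p,r)$ be the supremum of
$$\mathrm{opt}_p\big/\min\{c(z):z\in\mathrm{Las}_r(P_p(G))\}$$
over all tree instances with $\mathrm{opt}_p>0$. Define $\gamma_{\mathrm{SA}}(p,r)$ in the same way. Our main result locates the number of rounds at which the Lasserre gap disappears.

**Theorem 2.** *For all $p\ge1$ and $r\ge0$ we have $1\le\gamma_{\mathrm{Las}}(p,r)\le\gamma_{\mathrm{SA}}(p,r)\le2$. Moreover:*

- (i) $\gamma_{\mathrm{Las}}(p,r)\ge2-25(r+1)/\sqrt p$ *and* $\gamma_{\mathrm{SA}}(p,r)\ge2-25\sqrt{(r+1)/p}$.
- (ii) *For $0<\varepsilon\le1$ there is a number $C(\varepsilon)$, bounded by a polynomial in $1/\varepsilon$, such that $\gamma_{\mathrm{Las}}(p,r)\le1+\varepsilon$ whenever $r\ge C(\varepsilon)\sqrt p$.*
- (iii) *If $p\ge4r+7$ then $\gamma_{\mathrm{Las}}(p,r)\ge1+1/(6r+9)$.*

*The lower bounds remain true with unit demands and with $Q_p(G)$ in place of $P_p(G)$.*

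So for any fixed ratio strictly between 1 and 2, the Lasserre hierarchy needs $\Theta(\sqrt p)$ rounds on trees, while the Sherali–Adams hierarchy needs $\Omega(p)$. Part (ii) rests on a result that holds in every metric space.

**Theorem 3.** *For $\varepsilon,\beta\in(0,1]$ there is a number $C(\varepsilon,\beta)$, bounded by a polynomial in $1/\varepsilon$ and $1/\beta$, with the following property. Suppose that a metric instance has $\mathrm{opt}_{q-1}-\mathrm{opt}_q\ge\beta\,\mathrm{opt}_p$ for some $q>p$, and that $r\ge C(\varepsilon,\beta)\sqrt p$. Then $\mathrm{opt}_p\le(1+\varepsilon)c(z)$ for all $z\in\mathrm{Las}_r(P_p(G))$.*

A star shows that the gap of (1)–(4) itself approaches 2; see [18]. We know of no earlier bound of this strength for the hierarchies. Li and Svensson [18] showed that an approximation algorithm using $p+O(1)$ centers can be converted into one using $p$ centers, and they related their $1+\sqrt3+\varepsilon$ guarantee to a constant level of the Sherali–Adams hierarchy. On trees, $O_\varepsilon(1)$ extra centers reduce the gap to $1+\varepsilon$ (Lemma 18). Hence Theorem 2 shows that neither hierarchy performs this conversion in general at a constant level.

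A separation between the two hierarchies was proved for knapsack in [11]. The scale $\sqrt n$ is known from the Lasserre rank of minimum knapsack [14, 15] and from a lower bound for a scheduling problem [13]. Other borrowed ideas are credited where they are used.

Section 2 collects the basic tools, and Section 3 proves Theorem 1. The lower bounds of Theorem 2 are in Section 4. Section 5 proves Theorem 3, and Section 6 completes the proof of Theorem 2.

## 2. Preliminaries

### 2.1. Forks

The integer points of $P(G)$ correspond to the conflict-free sets $I\subseteq A$. The centers are the nodes that are not tails of arcs in $I$, so there are $|V|-|I|$ of them.

**Lemma 4.** *A fork has exactly four tails and at most one other node.*

*Proof.* Let $(t,w)$ be the stem. Each prong leaves $t$, enters $t$, or leaves $w$, and at most one prong leaves $w$. A prong leaving $t$ would conflict with all other arcs incident to $t$, so the other two prongs would both leave $w$. Hence no prong leaves $t$, and the four tails are distinct.

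If no prong leaves $w$, the only other node is $w$. Otherwise the only possible other node is the head of the prong that leaves $w$. ∎

### 2.2. The knapsack functionals

Write $(k)_a=k(k-1)\cdots(k-a+1)$. For a real number $k$, define a functional in the variables $t_1,\dots,t_m$ by
$$K_k\Big(\prod_{i\in S}t_i\Big)=\frac{(k)_{|S|}}{(m)_{|S|}}.$$
Put $|t|=\sum t_i$. If $k\in\{0,\dots,m\}$, then $K_k$ is the average over the 0–1 vectors with $|t|=k$. Also, $K_k(f)$ is a polynomial in $k$ of degree at most $\deg f$.

Let $J$ be a product of $a$ positive and $b$ negative literals on distinct variables. Then, for all real $k$,
$$K_k(J)=\frac{(k)_a(m-k)_b}{(m)_{a+b}},\tag{5}$$
$$K_k\big((|t|-k)f\big)=0\qquad\text{if }\deg f\le m-1.\tag{6}$$
Indeed, in each identity both sides are polynomials in $k$ of degree at most $m$, and they agree at $0,\dots,m$.

**Theorem 5** (Grigoriev [8]). *If $m$ is odd and $\deg f\le(m-1)/2$, then $K_{m/2}(f^2)\ge0$.*

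### 2.3. Substitution

**Lemma 6.** *Let $\zeta$ be an affine map that sends $\{0,1\}^N$ to integer points of $P(G)$. Let $h$ be the composition of $\sum_v y(v)-p$ with $\zeta$, and let $\Lambda$ be a functional in $N$ variables.*

- (a) *If $\Lambda(hf)=0$ for $\deg f\le 2r$, and $\Lambda(f^2)\ge0$ for $\deg f\le r+1$, then $\Lambda(\zeta)\in\mathrm{Las}_r(Q_p(G))$.*
- (b) *If $\Lambda(hf)=0$ for $\deg f\le r$, and $\Lambda(J)\ge0$ for all products $J$ of at most $r+1$ literals, then $\Lambda(\zeta)\in\mathrm{SA}_r(Q_p(G))$.*

*Proof.* Each coordinate of $\zeta$ is affine and takes only the values 0 and 1 on $\{0,1\}^N$. So it is a constant or a literal. Consider the functional $f\mapsto\Lambda(f\circ\zeta)$.

By Farkas' lemma, a valid function for $Q_p(G)$ is a valid function $g$ for $Q(G)$ plus a multiple of $\sum y(v)-p$. The second part contributes zero to the required inequalities. The function $g\circ\zeta$ is nonnegative on the cube, so it is a nonnegative combination of 1 and of literals. This proves (b). It also proves (a), since $\ell f^2=(\ell f)^2$ for a literal $\ell$. ∎

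Since $Q_p(G)\subseteq P_p(G)$, these points also lie in the corresponding relaxations of $P_p(G)$.

## 3. Proof of Theorem 1

Put $\nu=\nu(G)$. Since $\mathrm{Las}_r\subseteq\mathrm{SA}_r$, the next two lemmas suffice.

**Lemma 7.** *For some $p$, the Lasserre ranks of $Q_p(G)$ and $P_p(G)$ are at least $\nu/6-1$.*

*Proof.* We may assume $\nu>6$. Take $\nu$ forks with disjoint sets of tails. Draw an arrow from one fork to another if a node of the first is a tail of the second. By Lemma 4, at most one arrow leaves each fork. Every subgraph of this auxiliary graph has at most as many edges as nodes, so the graph is 3-colorable.

From a largest color class take $m$ forks, where $m$ is odd, $m\ge3$ and $m\ge\nu/3-1$. Arcs of different chosen forks do not conflict.

For $t\in\{0,1\}^m$, let $\zeta(t)$ use the stem of the $i$th fork if $t_i=0$ and its three prongs if $t_i=1$. No other arc is used. With $p=|V|-2m$ we have $h=m-2|t|$. By (6), Theorem 5 and Lemma 6,
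$$z=K_{m/2}(\zeta)\in\mathrm{Las}_{(m-3)/2}(Q_p(G)).$$
This point has $x=1/2$ on the chosen forks and $x=0$ elsewhere.

Suppose that $z$ is a convex combination of integer points of $P_p(G)$. For a stem $a$ and one of its prongs $b$, the inequality $x(a)+x(b)\le1$ holds at all integer points and is tight at $z$. So every point in the combination uses one or three arcs of each chosen fork, and no other arc. It uses an odd number of arcs, whereas (1) requires $2m$. This is a contradiction, so the rank is at least $(m-1)/2\ge\nu/6-1$. ∎

The last step of the next proof is the usual exchange argument for stable sets of claw-free graphs; compare [5, 6].

**Lemma 8.** *For every $p$, the set $\mathrm{SA}_{4\nu}(Q_p(G))$ is the integer hull of $Q_p(G)$.*

*Proof.* Let $X$ be the set of tails of $\nu$ forks with disjoint sets of tails. Then $|X|=4\nu$, and every fork has a tail in $X$.

Let $\Lambda$ define a point of $\mathrm{SA}_{4\nu}(Q_p(G))$. Let $J$ range over the products that contain, for each $u\in X$, one variable from the equation (2) of $u$. Applying these equations one at a time gives
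$$1=\sum_J\Lambda(J),\qquad\Lambda(z)=\sum_J\Lambda(zJ).$$
We have $0\le\Lambda(z_iJ)\le\Lambda(J)$, so terms with $\Lambda(J)=0$ vanish. For each other term, $z_J=\Lambda(zJ)/\Lambda(J)$ lies in $Q_p(G)$, and the variables of $J$ equal 1 at $z_J$. It suffices to show that $z_J$ is in the integer hull.

Write $z_J\in Q(G)$ as a convex combination of conflict-free sets, chosen so that the variance of their sizes is least. All these sets contain the same arcs with tails in $X$.

Suppose that two of them satisfy $|I|\ge|I'|+2$. The conflicts within $I\triangle I'$ form a bipartite graph. Its degrees are at most two, since otherwise there is a fork with no tail in $X$. Hence some component is a path with one more element of $I$ than of $I'$. Exchanging along this path gives conflict-free sets of sizes $|I|-1$ and $|I'|+1$ with the same sum of incidence vectors. Moving some weight to them lowers the variance, a contradiction.

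So the sizes differ by at most one. Their mean is the integer $|V|-p$, and therefore they all equal $|V|-p$. ∎

## 4. Lower bounds for trees

### 4.1. The instance

Let $L\ge3$ and $m\ge1$ be integers with $mL\le p$, and put $n=(L-1)m$. The root of the tree is joined by edges of length 2 to

- $m$ *hubs*,
- $n$ *spare* leaves, and
- $p-mL$ *fixed* leaves.

Each hub is also joined to $L$ leaves of its own by edges of length 1. Hubs and spare leaves have demand 0. The other $p+1$ nodes have demand 1, and we call them *clients*.

**Lemma 9.** $\mathrm{opt}_p\ge2$.

*Proof.* Otherwise at most one client is not a center. Then all $p$ centers are clients, and the remaining client is at distance at least 2 from them. ∎

For $(t,s)\in\{0,1\}^m\times\{0,1\}^n$ define $\zeta(t,s)$ as follows.

- The root and the fixed leaves are centers.
- If $t_i=1$, hub $i$ is a center and serves its leaves. If $t_i=0$, its leaves are centers and the hub is sent to the root.
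- The $j$th spare leaf is a center if $s_j=1$, and is sent to the root otherwise.

Then
$$h=1-(L-1)|t|+|s|,\qquad c(\zeta(t,s))=L|t|.$$

For real $k$, let $\Phi_k$ be the product of $K_k$ on the variables $t$ and $K_{(L-1)k-1}$ on the variables $s$. By (6), $\Phi_k(hf)=0$ whenever $\deg f\le m-1$. For $k=1,\dots,m$, the functional $\Phi_k$ is an average over 0–1 points.

Put $\alpha=1/(L-1)$. Then $\Phi_\alpha(f)=K_\alpha(f(t,0))$. This functional has cost $L\alpha$, which is close to 1, but it lacks the positivity required in Lemma 6. We repair it by taking
$$\Lambda=\frac{\Phi_\alpha+\sum_j\mu_j\Phi_{k_j}}{1+\sum_j\mu_j},\tag{7}$$
where $k_j\in\{1,\dots,m\}$, $\mu_j\ge0$, and
$$\sum_j\mu_jk_j\le\frac{4\alpha}{L-2}.\tag{8}$$
For any such choice, $c(\Lambda(\zeta))\le\frac L{L-1}\cdot\frac{L+2}{L-2}$. By Lemma 9,
$$\frac{\mathrm{opt}_p}{c(\Lambda(\zeta))}\ge2\Big(1-\frac1L\Big)\Big(1-\frac4{L+2}\Big)\ge2-\frac{10}L.\tag{9}$$

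### 4.2. Two choices of coefficients

The first choice uses interpolation at the squares, as in Špalek's dual polynomial for the OR function [19].

**Lemma 10.** *If $m=4L(r+1)^2$, there is a functional (7) that satisfies (8) and has $\Lambda(f^2)\ge0$ for $\deg f\le r+1$.*

*Proof.* Put $D=2r+2$ and $k_j=Lj^2$ for $j=1,\dots,D$. Consider the Lagrange formula for the value at $\alpha$, with nodes $0,1,k_1,\dots,k_D$. Since $0<\alpha<1$, the coefficients of the nodes 0 and 1 are positive. Let $\mu_j$ be the absolute value of the coefficient of $k_j$. Then
$$\mu_j=\frac{\alpha(1-\alpha)}{k_j(k_j-1)}\prod_{i\ne j}\frac{Li^2-\alpha}{L|i^2-j^2|}.$$
The product is at most
$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le2.$$
Therefore $\sum\mu_jk_j\le\frac{2\alpha}{L-1}\sum j^{-2}$, which gives (8).

Let $f(t,s)$ be multilinear of degree at most $r+1$. Obtain $\bar f(t)$ from $f$ by replacing each monomial $\prod_{j\in S}s_j$ with
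$$\frac{\big((L-1)|t|-1\big)_{|S|}}{(n)_{|S|}}.$$
Then $\deg\bar f\le r+1$. The polynomial $\varphi(k)=K_k(\bar f^2)$ has degree at most $D$ and is nonnegative at $0,\dots,m$.

For a 0–1 vector $t\neq0$, the value $\bar f(t)$ is the average of $f(t,s)$ over all $s$ with $|s|=(L-1)|t|-1$. By convexity of the square,
$$\Phi_k(f^2)\ge\varphi(k)\qquad\text{for }k=1,\dots,m.$$

Next, $\bar f(t)-f(t,0)$ is $|t|-\alpha$ times a polynomial of degree at most $r$. So $\bar f(t)^2-f(t,0)^2$ is $|t|-\alpha$ times a polynomial of degree at most $2r+1\le m-1$. By (6), $\Phi_\alpha(f^2)=\varphi(\alpha)$. The Lagrange formula now gives
$$\Phi_\alpha(f^2)+\sum_j\mu_j\Phi_{k_j}(f^2)\ \ge\ \varphi(\alpha)+\sum_j\mu_j\varphi(k_j)\ \ge\ 0.\qquad∎$$

**Lemma 11.** *If $m=4L(r+1)$, there is a functional (7) that satisfies (8) and has $\Lambda(J)\ge0$ for all products $J$ of at most $r+1$ literals.*

*Proof.* Put $D=r+1$. For $a=2,\dots,D$ let
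$$k_a=La,\qquad\mu_a=\frac\alpha a\Big(\frac2L\Big)^a.$$
Summing a geometric series gives (8).

We may assume that the literals of $J$ are on distinct variables. If some $s_j$ occurs positively, then $\Phi_\alpha(J)=0$ and we are done. So let $J$ have $a$ positive and $b$ negative literals in $t$, and $b'$ negative literals in $s$.

If $a\le1$, then $\Phi_\alpha(J)\ge0$ by (5). If $a\ge2$, then
$$|\Phi_\alpha(J)|\le\alpha\,(a-1)!\,\frac{(m)_b}{(m)_{a+b}}.$$
With $k=La$ and $k'=(L-1)k-1$, we also have
$$\Phi_k(J)=(k)_a\,\frac{(m)_b}{(m)_{a+b}}\ \prod_{i=0}^{b-1}\Big(1-\frac k{m-i}\Big)\prod_{i=0}^{b'-1}\Big(1-\frac{k'}{n-i}\Big).$$
The two products have at most $D$ factors in all, each at least $1-2k/m=1-a/(2D)$. Since $1-\xi/2\ge2^{-\xi}$ for $\xi\in[0,1]$, together they are at least $2^{-a}$. Finally $(La)_a\ge L^aa!$. Hence $\mu_a\Phi_{k_a}(J)\ge|\Phi_\alpha(J)|$, and the remaining terms of (7) are nonnegative. ∎

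### 4.3. Proof of parts (i) and (iii)

Let $\theta=(r+1)/\sqrt p$ in the Lasserre case, and $\theta=\sqrt{(r+1)/p}$ in the Sherali–Adams case. Part (i) is trivial unless $\theta<1/25$. In that case take $L=\lfloor1/(2\theta)\rfloor\ge12$, and take $m$ from Lemma 10 or Lemma 11. Then $mL\le p$. Lemma 6 and (9) give a ratio of at least $2-10/L\ge2-25\theta$. This proves (i).

Part (iii) is the next lemma.

**Lemma 12.** *If $p\ge4r+7$, there is a tree instance with $\mathrm{opt}_p>0$ and a point $z\in\mathrm{Las}_r(Q_p(G))$ with $\mathrm{opt}_p\ge\big(1+\frac1{6r+9}\big)c(z)$.*

*Proof.* Use the same kind of tree and the same map $\zeta$, now with $L=3$, $m=2r+3$, no spare leaves, and $p-2m-1$ fixed leaves. There are $p+m$ clients, and $h=m-2|t|$. By (6), Theorem 5 and Lemma 6, the point $z=K_{m/2}(\zeta)$ lies in $\mathrm{Las}_r(Q_p(G))$. Its cost is $3m/2$.

If a solution opens $j$ hubs, then at least $m+j$ clients are not centers. At most $3j$ of them pay 1, and the others pay at least 2. The cost is therefore at least $\max\{m+j,2m-j\}\ge3m/2$. It is an integer, so it is at least $(3m+1)/2$. ∎

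It remains to obtain unit demands. Attach $W$ new leaves to each client by edges of length $W^{-2}$, and give every node demand 1. Extend $\zeta$ by sending each new leaf to the center that serves its client. This leaves $h$ unchanged, so the same functionals apply.

As $W\to\infty$, the cost of our point is $W$ times its former cost plus $O(1)$. Moving each center at a new leaf to the adjacent client shows that the new optimum is at least $W$ times the former optimum minus $O(1)$. So the same lower bounds hold for the supremum over instances with unit demands.

## 5. Proof of Theorem 3

In this section $G$ is complete, and we write $x(u,u)=y(u)$ and $x(u,U)=\sum_{v\in U}x(u,v)$. Validity refers to $P_p(G)$. Let $\Lambda$ be a functional that defines a point $z^*\in\mathrm{Las}_r(P_p(G))$, where $r\ge1$.

We will describe a solution by the ways in which it departs from an optimal set of $q$ centers. There are few such exceptions on average, although a single solution may have order $p$ of them. The main step is to determine the exceptions, up to a small error, with $O(\sqrt p)$ rounds.

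### 5.1. Weights

A *null product* is one of the form $x(u,v)x(u,v')$ with $v\ne v'$, or $x(u,v)(1-y(v))$. An *indicator* is a valid function $e$ such that $e^2-e$ is a linear combination of null products. Examples are $1$, $1-y(v)$, $y(v)-x(u,v)$ and $x(u,U)$.

A *weight of order $k$* is a sum of terms $g_1\cdots g_jf^2$, where the $g_i$ are valid and $j+\deg f\le k$. Orders add when weights are multiplied.

**Lemma 13.** *If $e$ is an indicator and $\deg f\le2r-2$, then $\Lambda((e^2-e)f)=0$. If $\omega$ is a weight of order $r$, then $\Lambda(\omega)\ge0$.*

*Proof.* A null product has the form $\ell\ell'$, where $\ell,\ell'$ are literals and $1-\ell-\ell'$ is valid. For $\deg f\le r-1$,
$$0\le\Lambda\big((\ell\ell'f)^2\big)=\Lambda(\ell\ell'f^2)=-\Lambda\big((1-\ell-\ell')(\ell f)^2\big)\le0.$$
These squares $f^2$ span the polynomials of degree at most $2r-2$, and the first assertion follows. Similarly, if an affine function $h$ vanishes on $P_p(G)$, then $\Lambda(hf)=0$ for $\deg f\le2r$.

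By Farkas' lemma, every valid function is such an $h$ plus a nonnegative combination of indicators. So for the second assertion it suffices to consider $e_1\cdots e_jf^2$, where the $e_i$ are indicators and $j+\deg f\le r$. By the first assertion we can replace the $e_i$ with $e_i^2$ one at a time without changing the value of $\Lambda$. The result is the square of a polynomial of degree at most $r$. ∎

Let $\omega$ be a weight of order $r-1$. Lemma 13 has three consequences.

- If $\Lambda(\omega)=0$, then $\Lambda(\omega z)=0$.
- Otherwise the point $z^\omega=\Lambda(\omega z)/\Lambda(\omega)$ lies in $P_p(G)$.
- If in addition $\omega=e\omega'$, with $e$ an indicator and $\deg\omega'\le2r-2$, then $e(z^\omega)=1$.

### 5.2. An approximate decomposition

The decomposition theorem of [11] makes a set of variables integral when only a few of them can equal 1 together. The next lemma needs only that their sum be small at $z^*$. Its proof imitates repeated Grover search, which was used to bound sum-of-squares degrees in [17].

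**Lemma 14.** *Let $(e_i)$ be a finite family of indicators, and let $M,b>0$ and $0<\eta<1$. Suppose that $\sum e_i\le M$ on $P_p(G)$ and $\sum e_i(z^*)\le b$. Put*
$$k=\lceil2b/\eta\rceil,\qquad D=\lceil\sqrt{2kM}/\eta\rceil.$$
*If $r\ge k(D+1)+1$, then there are a point $z'\in P_p(G)$ and a set $F$ of indices with*
$$c(z')\le\frac{c(z^*)}{1-\eta},\qquad e_i(z')=1\ \ (i\in F),\qquad\sum_{i\notin F}e_i(z')\le\eta.$$

*Proof.* Let $\Psi$ be the polynomial of degree $D-1$ defined by the Fejér kernel:
$$\Psi(\sin^2\vartheta)=\frac{\sin^2D\vartheta}{D^2\sin^2\vartheta}.$$
We have $\Psi(0)=1$, so $R(\tau)=(1-\Psi(\tau))/\tau$ is a polynomial. The polynomials $\Psi$, $R$ and $D^{-2}-\tau\Psi$ have degree at most $D$ and are nonnegative on $[0,1]$.

By the theorem of Lukács [20, Theorem 1.21.1], each of them is a sum of squares multiplied by $1$, $\tau$, $1-\tau$ or $\tau(1-\tau)$, with every term of degree at most $D$. So each becomes a weight of order $D$ when $\tau$ is replaced with an affine function that takes values in $[0,1]$ on $P_p(G)$.

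For a sequence $\sigma$ of distinct indices put $\tau_\sigma=\frac1M\sum_{i\notin\sigma}e_i$. Define
$$\omega_\emptyset=1,\qquad\omega_{\sigma i}=\frac1M\,\omega_\sigma\,e_i\,R(\tau_\sigma)\quad(i\notin\sigma).$$
Then $\omega_\sigma=\omega_\sigma\Psi(\tau_\sigma)+\sum_{i\notin\sigma}\omega_{\sigma i}$. Iterating gives
$$1=\sum_{|\sigma|<k}\omega_\sigma\Psi(\tau_\sigma)+\sum_{|\sigma|=k}\omega_\sigma.\tag{10}$$
Every term is a weight of order $k(D+1)\le r-1$. Stopping the iteration earlier shows that $\sum_{|\sigma|=j}\Lambda(\omega_\sigma)\le1$ for each $j\le k$.

Choose a term $\omega$ of (10) with probability $\Lambda(\omega)$. Let $z'=z^\omega$, and let $F$ be the set of indices in the corresponding sequence. Then the mean of $z'$ is $z^*$, and $e_i(z')=1$ for $i\in F$. By Markov's inequality,
$$\Pr(|F|=k)\le b/k\le\eta/2.$$
Furthermore,
$$\mathbb E\Big[\mathbf 1_{|F|<k}\sum_{i\notin F}e_i(z')\Big]=M\sum_{|\sigma|<k}\Lambda\big(\omega_\sigma\tau_\sigma\Psi(\tau_\sigma)\big)\le\frac M{D^2}\sum_{|\sigma|<k}\Lambda(\omega_\sigma)\le\frac{kM}{D^2}\le\frac{\eta^2}2.$$
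Therefore $\sum_{i\notin F}e_i(z')\le\eta$ with probability at least $1-\eta$. The cost $c(z')$ is nonnegative and has mean $c(z^*)$. So one of these outcomes has cost at most $c(z^*)/(1-\eta)$. ∎

### 5.3. The exceptions

We may assume that $\mathrm{opt}_p=1$ and $c(z^*)\le1$. Put $\eta=\varepsilon/14$. Let $T$ attain $\mathrm{opt}_q$. Then $|T|=q\ge2$ and $\operatorname{cost}(T)\le1$. As in [18], we work with small balls around the points of $T$.

Partition $V$ into sets $C_i$, $i\in T$, by assigning each node to a nearest point of $T$. Let $W_i$ be the total demand of $C_i$. Removing $i$ from $T$ raises the cost by at least $\beta$ and by at most $W_i\,d(i,T\setminus\{i\})$. Hence $W_i>0$ and
$$\rho_i:=\frac\beta{3W_i}\le\frac13\,d(i,T\setminus\{i\}).$$
Define
$$N_i=\{u:d(u,i)\le\rho_i\},\qquad B_i=\{v:d(v,i)\le\eta\rho_i\}.$$
Then $B_i\subseteq N_i\subseteq C_i$.

Put $\delta^*(u)=\sum_vx^*(u,v)d(u,v)$. Choose $u_i\in C_i$ to minimize $\delta^*(u)+d(u,i)$. The exceptions are the indicators
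$$g_i=x(u_i,V\setminus B_i)\quad(i\in T),\qquad 
e_v=\begin{cases}y(v)-x(u_i,v)&\text{if }v\in B_i,\\ y(v)&\text{if $v$ is in no }B_i.\end{cases}$$
By (1) and (2), every point of $P_p(G)$ satisfies
$$\sum_{v\in V}e_v=p-q+\sum_{i\in T}g_i.\tag{11}$$

**Lemma 15.** *Let $b=12/(\eta\beta)$. The sum of all the exceptions is at most $b$ at $z^*$, and at most $2p+b$ on $P_p(G)$.*

*Proof.* We have
$$\eta\rho_i\,g_i(z^*)\le\sum_vx^*(u_i,v)d(i,v)\le\delta^*(u_i)+d(u_i,i)\le\frac1{W_i}\sum_{u\in C_i}w(u)\big(\delta^*(u)+d(u,i)\big).$$
Multiplying by $W_i$ and summing over $i$ gives
$$\frac{\eta\beta}3\sum_i g_i(z^*)\le c(z^*)+\operatorname{cost}(T)\le2.$$
So $\sum g_i(z^*)\le b/2$. By (11), both $\sum e_v(z^*)$ and $q-p$ are at most $b/2$. On $P_p(G)$, the sum of all the exceptions equals $2\sum e_v+q-p$, and $\sum e_v\le p$. ∎

Apply Lemma 14 with $M=2p+b$. The level it requires is at most $C(\varepsilon,\beta)\sqrt p$, where $C(\varepsilon,\beta)$ is polynomially bounded in $1/\varepsilon$ and $1/\beta$.

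We obtain a point $z'=(x',y')\in P_p(G)$ and sets $T_0\subseteq T$ and $S_0\subseteq V$. At $z'$ we have $g_i=1$ for $i\in T_0$ and $e_v=1$ for $v\in S_0$, while the other exceptions sum to at most $\eta$.

Put $T_1=T\setminus T_0$. By (11), the integer $|S_0|-|T_0|-(p-q)$ has absolute value at most $\eta<1$. Hence
$$|S_0|+|T_1|=p.\tag{12}$$

### 5.4. Rounding

For $i\in T_1$ we have $x'(u_i,B_i)\ge1-\eta>0$. Choose $v_i\in B_i$ at random, taking $v$ with probability
$$\pi_i(v)=\frac{x'(u_i,v)}{x'(u_i,B_i)}.$$
Let $S=S_0\cup\{v_i:i\in T_1\}$. By (12), $1\le|S|\le p$.

Let $U=S_0\cup\bigcup_{i\in T_1}B_i$. A node $v\notin U$ lies either in no ball, or in a ball $B_i$ with $x'(u_i,B_i)=0$. In both cases $y'(v)=e_v(z')$. Thus
$$x'(u,V\setminus U)\le\eta\qquad\forall u\in V.\tag{13}$$
Put
$$\kappa=\frac{1+\eta}{1-\eta},\qquad\delta'(u)=\sum_vx'(u,v)d(u,v),\qquad\eta_i=\sum_{v\in B_i\setminus S_0}e_v(z').$$
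Note that $\sum_i\eta_i\le\eta$.

**Lemma 16.** *If $u$ lies in no $N_i$ with $i\in T_1$, then $d(u,S)\le\kappa\,\delta'(u)/(1-\eta)$. If $u\in N_i$ with $i\in T_1$, then*
$$\mathbb E\,d(u,S)\le\kappa\,\delta'(u)+2\eta\,d(u,T)+2\eta\rho_i\eta_i.$$

*Proof.* If $u\notin N_j$, then the distances from $u$ to any two points of $B_j$ differ by a factor of at most $\kappa$. Let $U_u$ be the union of $S_0$ and of the balls $B_j$ with $j\in T_1$ and $u\notin N_j$. Then, in every outcome,
$$d(u,S)\le\kappa\,d(u,U_u),$$
where $d(u,\emptyset)=\infty$.

In the first case $U_u=U$. By (13), $\delta'(u)\ge(1-\eta)d(u,U)$, which proves the claim.

Now let $u\in N_i$ with $i\in T_1$. Put
$$\Delta=\min\{\kappa\,d(u,U_u),\ d(u,i)+\eta\rho_i\}.$$
Define $\varphi(v)=\min\{d(u,v),\Delta\}$ for $v\in B_i\setminus S_0$, and $\varphi(v)=\Delta$ for all other $v$. Then $d(u,S)\le\varphi(v_i)$ in every outcome. Also $0\le\Delta-\varphi(v)\le2\eta\rho_i$ for all $v$.

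For $v\in B_i$ we have
$$\pi_i(v)\ge x'(u_i,v)=y'(v)-e_v(z')\ge x'(u,v)-e_v(z').$$
Consequently
$$\mathbb E\,\varphi(v_i)=\Delta-\sum_{v\in B_i\setminus S_0}\pi_i(v)\big(\Delta-\varphi(v)\big)\le\sum_{v\in V}x'(u,v)\varphi(v)+2\eta\rho_i\eta_i.$$

If $v\in U$, then $v\in B_i\setminus S_0$ or $v\in U_u$. In either case $\varphi(v)\le\kappa\,d(u,v)$. If $v\notin U$, then $d(i,v)>\eta\rho_i$, and so
$$\varphi(v)\le d(u,i)+d(i,v)\le d(u,v)+2d(u,T).$$
Together with (13), these bounds give the result. ∎

Multiply the bounds of Lemma 16 by the demands and add them. Since $N_i\subseteq C_i$ and $W_i\rho_i\le1/3$, we get
$$1\le\mathbb E\operatorname{cost}(S)\le\frac{\kappa\,c(z')}{1-\eta}+2\eta+\frac23\eta^2\le\frac{1+\eta}{(1-\eta)^3}\,c(z^*)+3\eta.$$
Hence $c(z^*)\ge1-7\eta=1-\varepsilon/2\ge1/(1+\varepsilon)$. This proves Theorem 3. ∎

## 6. Upper bounds for trees

Consider a tree instance, and let $\mathrm{lp}_p=\min\{c(z):z\in P_p(G)\}$. Kolen [12] proved that the linear relaxation of uncapacitated facility location on a tree has an integral optimal solution. In particular, for $\lambda\ge0$,
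$$\min_{z\in P(G)}\Big(c(z)+\lambda\sum_vy(v)\Big)=\min_S\big(\operatorname{cost}(S)+\lambda|S|\big).$$
Let $\psi$ be the lower convex envelope of $k\mapsto\mathrm{opt}_k$ on $[1,|V|]$. It is nonincreasing. Taking $-\lambda$ to be a slope of $\psi$ at $p$ gives
$$\psi(p)\le\mathrm{lp}_p.\tag{14}$$

Jain and Vazirani [9] proved the following for metric instances. If $p=a|S_1|+(1-a)|S_2|$ with $0\le a\le1$, then
$$\mathrm{opt}_p\le2\big(a\operatorname{cost}(S_1)+(1-a)\operatorname{cost}(S_2)\big).$$
With (14) this gives $\mathrm{opt}_p\le2\,\mathrm{lp}_p$, which is the upper bound of 2 in Theorem 2. Only part (ii) remains.

**Lemma 17.** *Let $\Gamma$ be a forest with node values $\chi(v)\in\{-1,1\}$, and let $t$ be an integer with $0\le t\le\chi(V(\Gamma))$. There are disjoint node sets $X$ and $Y$ such that all neighbors of $X$ lie in $X\cup Y$, and*
$$\chi(X)+|Y|=t,\qquad|Y|\le\log_2(t+1).$$

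*Proof.* We use induction on $t$. For $t=0$ take both sets empty.

Let $t\ge1$. Add edges to make $\Gamma$ a tree, and root it. Let $v$ be a deepest node whose subtree has value at least $t$. The subtrees of its children have values at most $t-1$, and their total is at least $t-1$.

Some union $X_0$ of these subtrees satisfies $(t-1)/2\le\chi(X_0)\le t-1$. If $t=1$, take the empty union. Otherwise take a single subtree of value at least $(t-1)/2$, if there is one. If there is none, add subtrees of positive value until $(t-1)/2$ is reached.

Put $t'=t-1-\chi(X_0)$. Deleting $X_0$ and $v$ leaves a forest of value at least $t'$, and $t'+1\le(t+1)/2$. Let $X',Y'$ be given by induction, and take $X=X_0\cup X'$ and $Y=Y'\cup\{v\}$. ∎

**Lemma 18.** *For $0<\varepsilon\le1$ there is a positive integer $s_0=O(\varepsilon^{-2})$ such that every tree instance satisfies*
$$\mathrm{opt}_p\le(1+\varepsilon)\,\mathrm{lp}_p\qquad\text{or}\qquad\mathrm{opt}_{p+s_0}\le\mathrm{lp}_p.$$

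*Proof.* Choose $s_0$ so that $\varepsilon s\ge1+2\log_2(2s+1)$ for all $s>s_0$.

By (14) we may assume $\psi(p)<\mathrm{opt}_p$. Then there are integers $k_1<p<k_2$ such that $\psi(k_i)=\mathrm{opt}_{k_i}$ and $\psi$ is linear on $[k_1,k_2]$, with slope $-\lambda\le0$. By convexity, every nonempty $S\subseteq V$ satisfies
$$\operatorname{cost}(S)\ge\mathrm{opt}_{k_1}-\lambda(|S|-k_1).\tag{15}$$
Put $s=k_2-p$, so that $\psi(p)=\mathrm{opt}_{k_2}+\lambda s$. If $s\le s_0$, the second alternative holds.

Assume $s>s_0$, and put $t=\lfloor(1+\varepsilon)s\rfloor$. Since $\mathrm{opt}_{k_2}+\lambda t\le(1+\varepsilon)\psi(p)$, it suffices to prove
$$\mathrm{opt}_p\le\mathrm{opt}_{k_2}+\lambda t.\tag{16}$$
If $t\ge k_2-k_1$, this follows from $\mathrm{opt}_p\le\mathrm{opt}_{k_1}$. So let $t<k_2-k_1$.

Let $S_1$ and $S_2$ be optimal sets of sizes $k_1$ and $k_2$. For each of them, partition $V$ by nearest center, breaking ties by a fixed order on $V$. Each class is a subtree, because the path from a node to its center stays in the class.

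Let $\Gamma$ be the bipartite graph on the disjoint union of $S_1$ and $S_2$ in which two centers are adjacent when their classes meet. An intersection graph of subtrees of a tree is chordal [7]. Being also bipartite, $\Gamma$ is a forest.

Put $\chi=-1$ on $S_1$ and $\chi=1$ on $S_2$. Take $X$ and $Y$ from Lemma 17, and let $\bar X$ be the set of remaining nodes of $\Gamma$. Define
$$S'=(S_1\cap X)\cup(S_2\cap\bar X)\cup Y,\qquad S''=(S_2\cap X)\cup(S_1\cap\bar X)\cup Y.$$
No edge joins $X$ to $\bar X$. So every edge of $\Gamma$ has one end in $S'$ and its other end in $S''$. The two centers of any node of $V$ form an edge of $\Gamma$. Viewing $S'$ and $S''$ as subsets of $V$, we therefore have
$$\operatorname{cost}(S')+\operatorname{cost}(S'')\le\mathrm{opt}_{k_1}+\mathrm{opt}_{k_2}.$$
Now $|S''|\le k_1+\chi(X)+|Y|=k_1+t$. Applying (15) to $S''$ gives $\operatorname{cost}(S')\le\mathrm{opt}_{k_2}+\lambda t$. Finally,
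$$|S'|\le k_2-\chi(X)+|Y|=k_2-t+2|Y|\le p-\varepsilon s+1+2\log_2(2s+1)\le p.$$
This proves (16). ∎

We can now prove part (ii) of Theorem 2. If $\mathrm{opt}_p\le(1+\varepsilon)\mathrm{lp}_p$, the required ratio holds at every level. Otherwise Lemma 18 gives
$$\mathrm{opt}_p-\mathrm{opt}_{p+s_0}\ge\mathrm{opt}_p-\mathrm{lp}_p\ge\frac\varepsilon2\,\mathrm{opt}_p.$$
So some $q\in\{p+1,\dots,p+s_0\}$ satisfies the hypothesis of Theorem 3 with $\beta=\varepsilon/(2s_0)$. Taking $C(\varepsilon)=C(\varepsilon,\beta)$ completes the proof of Theorem 2. ∎
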